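\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newtheorem*{theorem}{Soundness Theorem}
\newtheorem*{proposition}{Proposition}

\newcommand{\Ar}{\Leftarrow}
\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bph}{\widehat{\mathbf{p}}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\vv}{\upsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ol}{\overline}
\newcommand{\uc}{\widetilde\forall}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\CC}{\mathit{CC}}

\title{Representing First-Order Causal Theories by Logic Programs:\\
A Short Proof of Soundness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraris, Lee, Lierler, Lifschitz and Yang showed how to represent a finite
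first-order causal theory by a logic program, provided that its explainable
symbols are predicates and that each rule head is falsity, an explainable
literal, an equivalence of two such literals, or a disjunction of them. We
prove their soundness theorem, in its full generality, directly from the
definitions. The proof takes about a page and uses neither lemmas nor
intuitionistic logic. It also applies to heads that are existentially
quantified disjunctions of explainable literals.
\end{abstract}

\section{Introduction}

The causal logic of McCain and Turner \cite{mt97} underlies a number of
languages for describing actions, and translations into logic programming
make answer set solvers available for reasoning in these languages. The
first such translation, for propositional rules with a literal in the head,
is due to McCain \cite[Proposition~6.7]{mccain97}. Ferraris
\cite{fer06,fer07} treated nondefinite propositional theories, Lee et al.\
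\cite{lee10} studied synonymity rules, and Lifschitz and Yang \cite{ly10}
moved to first-order theories. These results were brought together and
extended in the soundness theorem of Ferraris, Lee, Lierler, Lifschitz and
Yang \cite[Section~5.4]{fllly}, which covers four types of first-order
causal rules.

The only proof of that theorem known to us is the original one
\cite[Section~7]{fllly}. It consists of eleven lemmas. Eight of them deal
with disjunctive heads, by means of two second-order substitutions, one for
each direction of the equivalence. The other three reduce the remaining
types of rules to that case by derivations in intuitionistic logic. The
reduction relies on Glivenko's theorem and on the invariance of stable models
under intuitionistic equivalence \cite[Theorem~5]{fll11}.

In this paper we replace all of this by one calculation with truth values.
Each of the two semantics accepts an interpretation if it satisfies the rules
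and no alternative to it does. In causal logic, an alternative is obtained by
\emph{reversing} the truth values of a nonempty set~$\Delta$ of atoms. In the
logic program, where each atom $A$ has a companion $\wh A$ standing for its
negation, an alternative is obtained by \emph{erasing}~$\Delta$, that is, by
making both $A$ and $\wh A$ false for all $A\in\Delta$. It turns out that a
causal rule and its translation impose the same condition on~$\Delta$. For a
literal in the head, the condition is that its atom is outside~$\Delta$. For
a synonymity rule, it is that $\Delta$ contains both atoms or neither. For a
disjunction, the agreement of the two conditions is the definition of
exclusive or.

Sections~\ref{sec:causal} and~\ref{sec:sm} recall the two semantics.
Section~\ref{sec:tr} describes the translation and states the theorem, along
with an extension to existentially quantified disjunctions. The proofs are in
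Section~\ref{sec:proof}.

Several ingredients come from earlier work. The correspondence between the two
kinds of alternatives is present in \cite{fllly}: the substitution called
$\Sigma1$ there turns the reversal of a set into its erasure. Bartholomew and
Lee \cite[Theorems~1 and~3]{bl13} showed that, for complete interpretations,
minimality of a set of literals amounts to uniqueness of the values of Boolean
functions. They also embed definite causal theories into the functional stable
model semantics by fixing a model of the rules and then comparing the two
sides rule by rule \cite[Theorem~11]{bl19}, as we do below. Describing an
alternative by the set of atoms that it changes is the idea behind unfounded
sets \cite{lrs97} and loop formulas for causal theories \cite{lee04}. What we
add is the observation that, in terms of this set, all four parts of the
translation can be verified directly, in both directions at once.

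\section{Review: First-Order Causal Theories}\label{sec:causal}

We follow \cite{lif97}, in the form used in \cite{fllly}. A \emph{causal
theory}~$T$ consists of a list $\bp$ of distinct \emph{explainable} predicate
constants, other than equality, and finitely many \emph{causal rules}
$F\Ar G$. The \emph{head}~$F$ and the \emph{body}~$G$ are first-order
formulas. Predicates of arity~0 are allowed.

Let $\vv\bp$ be a list of predicate variables $\vv p$ matching the members $p$
of~$\bp$. The formula $T^\dagger(\vv\bp)$ is the conjunction, over all rules
$F\Ar G$ of~$T$, of
\[
\forall\bx\,(G\rar F^{\bp}_{\vv\bp}),
\]
where $\bx$ lists the free variables of the rule and $F^{\bp}_{\vv\bp}$ is $F$
with $\vv\bp$ in place of~$\bp$. The body is left as it is. The theory~$T$ is
identified with the sentence
$\forall\vv\bp\,(T^\dagger(\vv\bp)\lrar\vv\bp=\bp)$, where equality of
predicates means equality of their extents. Equivalently, $T$ is
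\begin{equation}\label{eq:causal}
T^\dagger(\bp)\land
\neg\exists\vv\bp\,\bigl(\vv\bp\neq\bp\land T^\dagger(\vv\bp)\bigr).
\end{equation}

\section{Review: Stable Models}\label{sec:sm}

We use the version of the definition from \cite{fll11} that is adopted in
\cite[Section~4]{fllly}. Negation is a primitive connective, and $\uc$ denotes
universal closure. A \emph{logic program} is a conjunction of sentences of the
forms $\uc(F\rar G)$ and $\uc F$, where $F$ and $G$ are free of implication.

Let $\bq$ be a list of distinct predicate constants, called
\emph{intensional}, and let $\vv\bq$ be a matching list of predicate
variables. We write $\vv\bq\le\bq$ to say that the extent of each $\vv q$ is
included in the extent of~$q$, and $\vv\bq<\bq$ to say that, in addition, at
least one inclusion is proper. For a program~$\Pi$, the formula
$\Pi^\diamond(\vv\bq)$ is the result of writing $\vv q$ for each occurrence of
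each intensional~$q$ outside the scope of negation. The \emph{stable models}
of~$\Pi$ are the models of the sentence $\sm_\bq[\Pi]$, which is
\begin{equation}\label{eq:sm}
\Pi\land\neg\exists\vv\bq\,\bigl(\vv\bq<\bq\land\Pi^\diamond(\vv\bq)\bigr).
\end{equation}

\section{From Causal Rules to Program Rules}\label{sec:tr}

\subsection{The Translation}

As in \cite{fllly}, bodies of causal rules are assumed to be written without
implication, and are otherwise arbitrary. The letter~$l$ ranges over
\emph{explainable literals}, that is, formulas $p(\bt)$ and $\neg p(\bt)$ with
$p$ in~$\bp$ and $\bt$ a tuple of terms. The complement of $l$ is~$\ol l$.
For each explainable $p$ take a new predicate constant $\wh p$ of the same
arity, and let $\bph$ be the list of these constants. Every explainable
literal $l$ is represented by an atom $[l]$:
\[
[p(\bt)]=p(\bt),\qquad [\neg p(\bt)]=\wh p(\bt).
\]
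In this notation, the translations of C-rules (constraints), L-rules, S-rules
(synonymity rules) and D-rules from \cite[Section~5]{fllly} are, respectively,
\begin{align*}
\tr_c[\bot\Ar G]&=\uc\,\neg G,\\[3pt]
\tr_l[l_1\Ar G]&=\uc(\neg\neg G\rar[l_1]),\\[3pt]
\tr_s[l_1\lrar l_2\Ar G]
 &=\uc(\neg\neg G\land[l_1]\rar[l_2])\land
   \uc(\neg\neg G\land[l_2]\rar[l_1])\\
 &\quad\land\uc(\neg\neg G\land[\ol{l_1}]\rar[\ol{l_2}])\land
   \uc(\neg\neg G\land[\ol{l_2}]\rar[\ol{l_1}]),\\[3pt]
\tr_d[l_1\lor\dots\lor l_n\Ar G]
 &=\uc\Bigl(\neg\neg G\land
   \bigwedge_{i=1}^n\bigl([\ol{l_i}]\lor\neg[\ol{l_i}]\bigr)
   \rar\bigvee_{i=1}^n[l_i]\Bigr)\qquad(n\ge0).
\end{align*}
Let $\CC$ be the conjunction of the \emph{completeness constraints}
\[
\forall\bx\,\neg(p(\bx)\land\wh p(\bx)),\qquad
\forall\bx\,\neg(\neg p(\bx)\land\neg\wh p(\bx))
\]
for all $p$ in $\bp$. Given finite sets $C$, $L$, $S$, $D$ of rules of the
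four types, the program $\tr[C,L,S,D]$ is the conjunction of $\CC$ with the
translations of their members by $\tr_c$, $\tr_l$, $\tr_s$, $\tr_d$
respectively.

\begin{theorem}[\cite{fllly}]
Let $C$, $L$, $S$, $D$ be finite sets of C-, L-, S- and D-rules, and let $T$
be the causal theory with the explainable symbols $\bp$ and the rules
$C\cup L\cup S\cup D$. Then
\[
\sm_{\bp\bph}[\tr[C,L,S,D]]\quad\text{is equivalent to}\quad T\land\CC .
\]
\end{theorem}

The theorem concerns all interpretations: the universe may be infinite,
function symbols may be present, and distinct terms may have the same value.

\medskip\noindent\textbf{Example.}
Let $T$ consist of the D-rules $p\lor\neg q\Ar\top$ and $\neg p\lor q\Ar\top$,
with $p$ and $q$ explainable. The interpretation that makes $p$ and $q$ true
is not a model of~$T$, because both heads remain true when the two truth
values are reversed. The translation of the first rule is
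\[
\neg\neg\top\land(\wh p\lor\neg\wh p)\land(q\lor\neg q)\rar p\lor\wh q .
\]
If we erase $p$ and $q$ outside the scope of negation, then the consequent
becomes false, but so does $q\lor\neg q$. The second rule is symmetric. Hence
$\{p,q\}$ is not a stable model either. Without the ``excluded middle''
conjuncts it would be stable.

\subsection{Existential Quantifiers in Heads}

The conclusion of \cite{fllly} suggests that existential quantifiers in heads
might be allowed. Our proof confirms this for rules of the form
\begin{equation}\label{eq:erule}
\exists\by\,(l_1\lor\dots\lor l_n)\Ar G,
\end{equation}
where, as before, each $l_i$ is explainable and $G$ is free of implication. We
translate \eqref{eq:erule} as
\begin{equation}\label{eq:etr}
\uc\Bigl(\neg\neg G\land
\forall\by\bigwedge_{i=1}^n\bigl([\ol{l_i}]\lor\neg[\ol{l_i}]\bigr)
\rar\exists\by\bigvee_{i=1}^n[l_i]\Bigr).
\end{equation}

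\begin{proposition}
The equivalence in the soundness theorem continues to hold if finitely many
rules \eqref{eq:erule} are added to~$T$ and their translations \eqref{eq:etr}
are conjoined with the program.
\end{proposition}

\section{Proof of Soundness}\label{sec:proof}

\subsection{Rules of Types C, L, S and D}

Write $\Pi$ for $\tr[C,L,S,D]$ and $\oplus$ for exclusive or. Both sentences
in the theorem entail $\CC$, so we fix an interpretation $I$ that satisfies
$\CC$. In $I$, each $\wh p$ is the complement of~$p$.

\medskip\noindent\emph{Step 1: the first conjuncts of \eqref{eq:causal} and
\eqref{eq:sm}.}
If every $\wh p(\bt)$ is replaced by $\neg p(\bt)$, then each of the four
translations of a rule $F\Ar G$ becomes classically equivalent to
$\uc(G\rar F)$. So $I$ satisfies $\Pi$ iff it satisfies $T^\dagger(\bp)$. If
it satisfies neither, both sentences in the theorem are false in~$I$. We
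assume from now on that it satisfies both.

\medskip\noindent\emph{Step 2: the alternatives to $I$.}
A \emph{ground atom} is an expression $p(\xi)$, where $p$ is in $\bp$ and
$\xi$ is a tuple of elements of the universe of~$I$. For a set $\Delta$ of
ground atoms, define two assignments of values to predicate variables, writing
$d$ for the truth value of ``$p(\xi)\in\Delta$'':
\begin{align*}
&\text{the \emph{reversal} of $\Delta$:}
 &&\vv p(\xi)=p(\xi)\oplus d;\\
&\text{the \emph{erasure} of $\Delta$:}
 &&\vv p(\xi)=p(\xi)\land\neg d,\qquad
   \vv\wh p(\xi)=\wh p(\xi)\land\neg d.
\end{align*}
The values satisfying $\vv\bp\neq\bp$ are exactly the reversals of nonempty
sets. The values satisfying $(\vv\bp,\vv\bph)<(\bp,\bph)$ are exactly the
erasures of nonempty sets, because just one of $p(\xi)$, $\wh p(\xi)$ is true
in~$I$, and the only choice allowed by $\le$ is to keep that one or to drop
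it. By \eqref{eq:causal} and \eqref{eq:sm}, it remains to show that, for
every~$\Delta$,
\begin{equation}\label{eq:claim}
\text{the reversal of $\Delta$ satisfies $T^\dagger(\vv\bp)$}
\iff
\text{the erasure of $\Delta$ satisfies $\Pi^\diamond(\vv\bp,\vv\bph)$}.
\end{equation}

\medskip\noindent\emph{Step 3: one rule at a time.}
The conjunct $\CC$ is not changed by $\diamond$ and is true in~$I$. So fix a
rule $F\Ar G$ and values of its free variables, and compare what it
contributes to the two sides of \eqref{eq:claim}. The body $G$ is evaluated
in~$I$ on both sides, since $\dagger$ changes only heads and the translation
puts $G$ under negation. If $G$ is false, both contributions are true.
Suppose that $G$ is true. Then $F$ is true in~$I$, by Step~1; in particular,
the rule is not a C-rule.

For each literal $l_i$ of $F$, let $a_i$ be its truth value in~$I$, and let
$d_i$ be the truth value of ``the ground atom of $l_i$ belongs to $\Delta$.''
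On the left side of \eqref{eq:claim}, $l_i$ gets the value $a_i\oplus d_i$.
On the right side, where negated atoms are evaluated in~$I$,
\[
[l_i]\ \text{ gets }\ a_i\land\neg d_i,\qquad
[\ol{l_i}]\ \text{ gets }\ \neg a_i\land\neg d_i,\qquad
\neg[\ol{l_i}]\ \text{ gets }\ a_i .
\]

\begin{itemize}
\item \emph{L-rule.} Since $F$ is true, $a_1$ is true. Both contributions,
$a_1\oplus d_1$ and $a_1\land\neg d_1$, equal $\neg d_1$.

\item \emph{S-rule.} Since $F$ is true, $a_1=a_2$. The left contribution,
$(a_1\oplus d_1)\lrar(a_2\oplus d_2)$, therefore equals $d_1\lrar d_2$. The
right contribution is
\[
\bigl((a_1\land\neg d_1)\lrar(a_2\land\neg d_2)\bigr)\land
\bigl((\neg a_1\land\neg d_1)\lrar(\neg a_2\land\neg d_2)\bigr).
\]
One of these two equivalences reduces to $\bot\lrar\bot$, and the other to
$d_1\lrar d_2$.

\item \emph{D-rule.} The conjunct $[\ol{l_i}]\lor\neg[\ol{l_i}]$ gets the
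value $(\neg a_i\land\neg d_i)\lor a_i$, whose negation is $\neg a_i\land d_i$.
Writing the implication as a disjunction, we see that the right contribution is
\[
\bigvee_{i=1}^n\bigl((\neg a_i\land d_i)\lor(a_i\land\neg d_i)\bigr)
\;=\;\bigvee_{i=1}^n(a_i\oplus d_i),
\]
which is the left contribution.
\end{itemize}
This proves \eqref{eq:claim}, and with it the theorem. \qed

\subsection{Rules with Existential Quantifiers}

To prove the proposition, repeat the argument with the additional rules.
Step~1 applies to \eqref{eq:etr}, because its conjunct beginning with
$\forall\by$ is classically valid. Step~2 does not depend on the rules. In
Step~3, when $G$ is true, the right contribution of \eqref{eq:erule} has the
form $\forall\by\,P\rar\exists\by\,Q$, which is equivalent to
$\exists\by\,(P\rar Q)$. The calculation for D-rules did not use the truth
of~$F$, so it can be applied to each value of~$\by$. It shows that $P\rar Q$
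has the value $\bigvee_i(a_i\oplus d_i)$. Hence the right contribution is
$\exists\by\bigvee_i(a_i\oplus d_i)$, which is again the left contribution.
\qed

\section{Conclusion}

The translation of Ferraris, Lee, Lierler, Lifschitz and Yang is sound because
reversing a set of atoms in a causal rule and erasing it in the translated
rule lead to the same condition on that set. The proof also shows what the
``excluded middle'' conjuncts in $\tr_d$ are for. A literal can be true after
reversal in two ways: it was true and is left alone, or it was false and is
reversed. The consequent of the translated rule accounts for the first
possibility, and the conjunct in the antecedent accounts for the second. L-rules
and S-rules can do without such conjuncts, because the truth of the head in the
given interpretation already reduces the condition to $\neg d_1$ or to
$d_1\lrar d_2$.

We have not considered explainable function symbols, or the question of how to
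run rules of the form \eqref{eq:etr} on an answer set solver.

\end{document}
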